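# The Price of Selection in Sublinear Time Convex Hull Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ points in the unit ball lie in the convex hull of $k$ of them. A sublinear time algorithm may never see these $k$ points. We ask how many input points it must select to represent most of the data within error $r$, if it may compensate by using signed coefficients of total absolute weight $R$. We show that the answer is $k^{e}$, where the exponent $e$ lies between $\Omega\big(1/(r^2\log^3 2R)\big)$ and $O\big(1+1/(r^2\log^2 2R)\big)$. Thus weight $\mathrm{poly}(1/r)$ still requires $k^{\tilde\Theta(1/r^2)}$ points, and a fixed polynomial in $k$ requires weight exponential in a power of $1/r$. The obstacle is specific to selection: a greedy algorithm that stores residual directions needs only $O(k/r^2)$ vertices of norm at most $2/r$. The runtimes of both our algorithms are independent of $n$.

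## 1 INTRODUCTION

A common way to summarize high-dimensional data is to keep a few data points and write the others as approximate mixtures of them. If $k$ points suffice, the greedy algorithm of Blum et al. [2019] finds $O(k)$ points for every fixed error. It scans the whole input in each round. Chen et al. [2022] proposed to replace the scans by random samples, both for this problem and for $k$-center clustering, while leaving a small fraction of the data uncovered.

For $k$-center clustering this works, because any member of a cluster can stand in for its center. A hull vertex may have no stand-in. Let the input contain the basis vectors $e_1,\dots,e_k$ once each, and a very large number of copies of every midpoint $m_{ab}=(e_a+e_b)/2$. A small sample sees only midpoints. The inner product with $(e_a+e_b)/\sqrt2$ shows that $m_{ab}$ is farther than $1/3$ from the hull of the other midpoints. So covering half of the input requires $\Omega(k^2)$ sampled points.

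This example has an easy remedy. Since $m_{ab}=m_{a1}-m_{12}+m_{2b}$, fewer than $2k$ midpoints represent all the others once negative coefficients are allowed. The absolute values of the coefficients sum to only $3$, so the hull needs only a mild inflation. This leads to our question:

*If the hull of the selected points may be inflated by a factor $R$, how many points must a sublinear time algorithm select?*

### 1.1 RELATED WORK

**Convex hull approximation.** Suppose $k$ input points achieve error $\delta$. Blum et al. [2019] obtain error $O(\delta^{1/3})$ with $O(k/\delta^{2/3})$ points, or error $\delta+r$ with $O(k\log n/r^2)$ points. These algorithms read the entire input. For samples, Maurey's lemma [Pisier, 1981] gives a baseline of $k^{O(1/r^2)}$ points, since that many balls of radius $r/2$ cover the hull. Methods for recovering latent vertices assume that many data points are generated near each vertex [Bhattacharyya and Kannan, 2020]. We make no such assumption.

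**Representing data by data.** Archetypal analysis takes its vertices from the hull of the sample [Cutler and Breiman, 1994]. Sparse subspace clustering uses signed combinations of data points with small $\ell_1$ weight [Elhamifar and Vidal, 2013]. With unrestricted weight, the problem becomes a form of column subset selection, where $O(k)$ points suffice [Guruswami and Sinop, 2012].

**Dictionary learning.** Bhaskara and Tai [2019] learn an approximate dictionary without incoherence assumptions, and bound the total squared error. Their observation that residuals correlated with one atom are correlated with each other underlies our Section 5.

**Origins of the tools.** Our upper bound combines a polynomial filter of the type used for ill-posed equations [Hanke, 1991] with a sampling argument in the style of Clarkson [1995]. Our lower bound extrapolates from perfect squares, as in the dual polynomial of Špalek [2008]. Its main inequality is proved on one coordinate and then tensorized, as in complex hypercontractivity [Weissler, 1979], using a factorization of the kind studied by Christensen and Sinclair [1987].

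### 1.2 OUR CONTRIBUTIONS

We determine the optimal exponent of $k$ up to one factor of $\log 2R$, for every error $r$ and inflation $R$. The main result is the lower bound $k^{\Omega(1/(r^2\log^3 2R))}$ (Theorem 2). It holds even when $k$ input points generate the data exactly. Theorem 1 gives an algorithm selecting $k^{O(1+1/(r^2\log^2 2R))}$ points for a constant uncovered fraction.

**Comparison with Chen et al. [2022].** Their Theorem 3, given without proof, says that sampled greedy selection returns no more vertices than the full greedy algorithm. The midpoint example shows that this does not hold as stated, although their $k$-center results are unaffected. Theorem 2 shows that no other selection rule attains such a guarantee, even with polynomially many points and inflation $\mathrm{poly}(1/r)$.

**Comparison with the covering bound.** Theorem 1 improves the exponent from Maurey's lemma by a factor of order $\log^2 2R$, until the size becomes linear in $k$. On the other side, the midpoint example already fails at $R=3$. Our hard instance survives inflation $\exp(\Omega(r^{-2/3}))$.

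**Comparison with unrestricted vertices.** Theorem 3 achieves error $\delta+r$ with at most $1+2k/r^2$ vertices. Unlike the corresponding bound of Blum et al. [2019], its size and runtime do not depend on $n$. In exchange, the vertices have norm up to $2/r$ and an $\epsilon$ fraction of the data may be uncovered.

## 2 PRELIMINARIES

The input $P$ is a list of $n$ points in the Euclidean unit ball of $\mathbb R^d$, with repetitions allowed. An algorithm may read entries adaptively, and every point it selects counts as read. Samples are uniform and independent. The distance to the empty set is $\infty$, and $r,\epsilon\in(0,1)$ throughout.

**Definition 1 (generated input).** *$P$ is $(k,\delta)$-generated if some set $Q$ of at most $k$ points in the unit ball satisfies $\mathtt{dist}(p,\mathtt{conv}(Q))\le\delta$ for all $p\in P$.*

**Remark 1.** Our algorithms do not need $Q\subset P$, and they work unchanged for a distribution in place of $P$. Our lower bound has $Q\subset P$ and $\delta=0$.

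**Definition 2 (inflated hull).** *For $R\ge1$ and a finite set $C$, let*
$$\mathtt{conv}_R(C)=\Big\{\sum_{c\in C}w_c\,c\ :\ \sum_c w_c=1,\ \sum_c|w_c|\le R\Big\}.$$

**Remark 2.** We have $\mathtt{conv}_1(C)=\mathtt{conv}(C)$. In general, $\mathtt{conv}_R(C)$ lies in the hull of the stretched points $\pm Rc$, $c\in C$.

**Organization.** Section 3 gives the selection algorithm and Section 4 the lower bound. Section 5 treats vertices that are not input points.

## 3 A SUBLINEAR SELECTION ALGORITHM

Fix $\gamma\in(0,1]$ and set
$$D=\max\{1,\lfloor\log_6R\rfloor\},\qquad s=\Big\lceil\frac1{r^2D^2}\Big\rceil,\qquad h=\Big\lceil\frac{8k^s}{\gamma}\Big\rceil,\qquad r_0=(1+\gamma)\delta+r .$$
In this section, a point is *covered* if it is within distance $r_0$ of $\mathtt{conv}_R(C)$.

---

**Algorithm 1** SELECTION WITH AN INFLATED HULL

**Input:** Sample access to $P$, and the parameters $h,r_0,R,\epsilon$.

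1. Let $C=\emptyset$.
2. For $j=1,\dots,\lceil\log_2(1/\epsilon)\rceil$:
   - (a) Draw $2^{j+1}h$ samples and discard the covered ones.
   - (b) Add the first $4h$ remaining samples to $C$, or all of them if fewer remain.
3. Return $C$.

---

**Theorem 1.** *Let $P$ be $(k,\delta)$-generated. Algorithm 1 draws at most $8h/\epsilon$ samples and selects at most $4h\lceil\log_2(1/\epsilon)\rceil$ points. The expected uncovered fraction of $P$ is at most $\epsilon$.*

The proof rests on the following approximate dependence among input points.

**Lemma 1.** *Among any $h$ points $x_1,\dots,x_h$ of a $(k,\delta)$-generated input, some $x_i$ is within distance $r_0$ of $\mathtt{conv}_R(\{x_j:j\ne i\})$.*

*Proof.* **(of Theorem 1)** The size and sample bounds follow by summing over the rounds. Condition on the state before round $j$, and let $u>0$ be the uncovered fraction. Given the number $t$ of points added in this round, these points are independent and uniform on the uncovered entries.

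Draw one further point from the same distribution. Call one of these $t+1$ points *essential* if it is farther than $r_0$ from the inflated hull of the other $t$. Fewer than $h$ points are essential, since $h$ essential points would contradict Lemma 1. By symmetry, the extra point is essential with probability at most $h/(t+1)$. If it is not essential, it is covered after the round.

Here $t=\min\{4h,t'\}$, where $t'\sim\mathrm{Bin}(2^{j+1}h,u)$. Since $\mathbb E[1/(\mathrm{Bin}(N,u)+1)]\le1/(Nu)$, the new uncovered fraction has expectation at most
$$uh\Big(\frac1{4h}+\frac1{2^{j+1}hu}\Big)=\frac u4+2^{-j-1}.$$
This bound also holds for $u=0$. By induction, the expected uncovered fraction after round $j$ is at most $2^{-j}$. $\square$

*Proof.* **(of Lemma 1)** For each $i$, choose a distribution on $Q$ whose mean $y_i$ satisfies $\|x_i-y_i\|\le\delta$. For $a\in Q^s$, let $\Lambda_{ia}$ be the probability that $s$ independent draws from this distribution give $a$. Let $\bar q_a$ be the average of the entries of $a$, and put $d_a=\sum_i\Lambda_{ia}$. Discard the tuples with $d_a=0$.

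Define the matrix $A$ by $A_{ia}=\Lambda_{ia}/\sqrt{d_a}$. Let $B$, $X$ and $Y$ have rows $\sqrt{d_a}\,\bar q_a$, $x_i$ and $y_i$, respectively. Then $Y=AB$. The matrix $Z=AA^\top$ is positive semidefinite and stochastic, and has rank at most $k^s$. So both $Z$ and $W=A^\top A$ have spectrum in $[0,1]$. An average of $s$ independent draws from the unit ball has variance at most $1/s$, and therefore
$$\operatorname{tr}\big(B^\top(I-W)B\big)=\sum_i\Big(\sum_a\Lambda_{ia}\|\bar q_a\|^2-\|y_i\|^2\Big)\le\frac hs. \tag{1}$$

Define a polynomial $g$ of degree $D$ by
$$g(\sin^2\varphi)=\frac{\sin(2D\varphi)\cos\varphi}{2D\sin\varphi}=\frac{\cos\varphi\;U_{2D-1}(\cos\varphi)}{2D},$$
where $U_{2D-1}$ is the Chebyshev polynomial of the second kind. We have $g(0)=1$, $g(1)=0$, and
$$|g(\theta)|\le1,\qquad \theta\,g(\theta)^2\le\frac{1-\theta}{4D^2}\qquad(0\le\theta\le1). \tag{2}$$
The roots $\sin^2(j\pi/2D)$, $1\le j\le D$, are positive, so the coefficients of $g$ alternate in sign. Their absolute values sum to
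$$g(-1)=\frac{\sqrt2\,U_{2D-1}(\sqrt2)}{2D}\le\frac{\sqrt2\,(1+\sqrt2)^{2D}}{4D}\le\frac{6^D}2 .$$
Consequently, each row of $G=g(Z)$ has sum $0$ and $\ell_1$ norm at most $6^D/2$.

By (1) and (2),
$$\|GY\|_F^2=\operatorname{tr}\big(B^\top Wg(W)^2B\big)\le\frac h{4D^2s}\le\frac{hr^2}4 .$$
Also $\|G(X-Y)\|_F\le\delta\sqrt h$, because $\|G\|\le1$. Hence the rows of $GX$ satisfy
$$\sum_i\|(GX)_i\|\le h(\delta+r/2). \tag{3}$$

Next, $G_{ii}\le1$ and $\operatorname{tr}(I-G)\le2\operatorname{rank}Z\le2k^s$. For $S=\{i:G_{ii}\ge1/2\}$ this gives
$$\sum_{i\in S}G_{ii}\ge\sum_{i=1}^h\big(1-2(1-G_{ii})\big)\ge h-4k^s\ge\frac h{1+\gamma}. \tag{4}$$
By (3) and (4), some $i\in S$ has $\|(GX)_i\|/G_{ii}\le(1+\gamma)(\delta+r/2)\le r_0$.

Put $w_j=-G_{ij}/G_{ii}$ for $j\neq i$. These weights sum to $1$, and $\|x_i-\sum_{j\ne i}w_jx_j\|\le r_0$. If $D\ge2$, then $\sum_j|w_j|\le6^D\le R$. If $D=1$, then $G=I-Z$, so the weights are nonnegative and $\sum_j|w_j|=1$. $\square$

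**Time complexity.** Testing a sample requires $O(|C|)$ inner products and a convex quadratic program in $O(|C|)$ variables. The total time is $d\cdot\mathrm{poly}(h/\epsilon)$.

## 4 THE LOWER BOUND

Set
$$L=\max\{1,\lceil\log_2R\rceil\},\qquad b=\Big\lfloor\frac1{10^4\,r^2L^3}\Big\rfloor .$$

**Theorem 2.** *Fix $r$ and $R$ with $b\ge1$. For every sufficiently large $k$, there are arbitrarily long lists $P$, contained in the convex hull of at most $k$ of their entries, with the following property. Present $P$ in uniformly random order to any algorithm that reads at most $n/(10k)$ entries. With probability at least $9/10$, every set $C$ of points read by the algorithm such that half of $P$ is within distance $r$ of $\mathtt{conv}_R(C)$ has*
$$|C|\ge k^{b/9}.$$

Let $e(r,R)$ be the infimum of the exponents $a$ such that, for all large $k$, an algorithm with a number of reads independent of $n$ can select $k^a$ points and cover half of any $(k,0)$-generated input with probability at least $2/3$. Theorems 1 and 2 give the following.

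**Corollary 1.** *We have $b/9\le e(r,R)\le s$. In particular:*

*(i) If $R\le\mathrm{poly}(1/r)$, then $e(r,R)=\tilde\Theta(1/r^2)$ as $r\to0$, where the tilde hides factors of $\log(1/r)$.*

*(ii) Keeping $e(r,R)$ bounded as $r\to0$ requires $\log R=\Omega(r^{-2/3})$, and $\log R=O(1/r)$ suffices.*

### 4.1 THE HARD INSTANCE

Each data point will encode a codeword, and each vertex will depend on only a $1/b$ fraction of the positions. This makes the vertices far fewer than the data points. The difficulty is to separate each data point from all the others with exponential accuracy.

Let $m=512L^3$, $\Omega=[b]^m$ and $M=mb$. A *subcube of order $t$* is specified by fixing the values of $t$ coordinates. Let $\mathcal T_t$ be the family of these specifications, each identified with the corresponding subset of $\Omega$. The $M$ members of $\mathcal T_1$ are *facets*. Write $T\preceq F$ if the constraint defining the facet $F$ is one of those defining $T$. Every $T\in\mathcal T_t$ has $T\preceq F$ for exactly $t$ facets. Every facet $F$ has $T\preceq F$ for a $t/M$ fraction of $\mathcal T_t$.

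For $f:\Omega\to[0,1]$, define
$$\phi_t(f)=\frac1{|\mathcal T_t|}\sum_{T\in\mathcal T_t}\Big(\frac1{|T|}\sum_{z\in T}f(z)\Big)^L .$$
We use the orders $t_i=(2i-1)^2$ for $1\le i\le L$. Note that $\sum_i1/t_i\le\pi^2/8$.

**Lemma 2.** *There are reals $\sigma_1,\dots,\sigma_L$ with $\sum_i\sigma_i=1$ and $\sum_i\sigma_i^2\le2$ such that every $f:\Omega\to[0,1]$ of mean at most $1/8$ satisfies*
$$\Big|\sum_i\sigma_i\,\phi_{t_i}(f)\Big|\le2^{-L-1}.$$

*Proof.* **(of Theorem 2)** Let $\ell$ be the largest prime with $M\ell^{\,b^{m-1}}\le k$. For large $k$ we have $\ell\ge|\Omega|$. Let $\mathcal C\subset\mathbb F_\ell^{\Omega}$ be a Reed–Solomon code of dimension $\lceil|\Omega|/8\rceil$. Distinct codewords agree on at most $1/8$ of the positions. By Bertrand's postulate, for large $k$,
$$|\mathcal C|\ge\ell^{\,b^m/8}\ge2^{-b^m/8}(k/M)^{b/8}\ge3k^{b/9}. \tag{5}$$

**The data points.** For $\xi\in\mathcal C$ and a subcube $T$, define the unit vector
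$$\psi_T(\xi)=\Big(|T|^{-1/2}\sum_{z\in T}e_{z,\xi(z)}\Big)^{\otimes L},$$
where the $e_{z,a}$ are orthonormal. Vectors for different $T$ are placed in mutually orthogonal spaces. Put
$$\Psi_i(\xi)=|\mathcal T_{t_i}|^{-1/2}\sum_{T\in\mathcal T_{t_i}}\psi_T(\xi),\qquad x(\xi)=\frac1{\sqrt{2M}}\sum_{i=1}^L\Psi_i(\xi).$$
The $\Psi_i(\xi)$ are unit vectors, lying in orthogonal spaces for different $i$. If $f$ is the indicator of the positions where $\xi$ and $\xi'$ agree, then
$$\langle\Psi_i(\xi),\Psi_i(\xi')\rangle=\phi_{t_i}(f). \tag{6}$$

**The vertices.** For a facet $F$, let
$$q_F(\xi)=\frac1{\sqrt{2M}}\sum_{i=1}^L\frac M{t_i}\,|\mathcal T_{t_i}|^{-1/2}\sum_{T\in\mathcal T_{t_i},\,T\preceq F}\psi_T(\xi).$$
The two counting facts about facets give
$$x(\xi)=\frac1M\sum_Fq_F(\xi),\qquad\|q_F(\xi)\|^2=\frac12\sum_i\frac1{t_i}<1 .$$
The vector $q_F(\xi)$ depends only on $F$ and on the $b^{m-1}$ symbols of $\xi$ in $F$. So the set $Q$ of all these vectors has size at most $M\ell^{\,b^{m-1}}\le k$.

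**Separation.** Let $u(\xi)=\sum_i\sigma_i\Psi_i(\xi)$, so that $\|u(\xi)\|\le\sqrt2$. By (6) and Lemma 2, for $\xi'\ne\xi$,
$$\langle u(\xi),x(\xi)\rangle=\frac1{\sqrt{2M}},\qquad|\langle u(\xi),x(\xi')\rangle|\le\frac{2^{-L-1}}{\sqrt{2M}} .$$
If $y=\sum_{\xi'\ne\xi}w_{\xi'}x(\xi')$ and $\sum|w_{\xi'}|\le R\le2^L$, it follows that
$$\|x(\xi)-y\|\ge\frac{\langle u(\xi),x(\xi)-y\rangle}{\sqrt2}\ge\frac1{4\sqrt M}=\frac1{\sqrt{8192\,bL^3}}>r. \tag{7}$$

**Hiding the vertices.** Let $P$ contain each point of $Q$ once and equally many copies of each $x(\xi)$, with $n\ge6k$. In a random order, the entries read by an adaptive algorithm form a uniform sample without replacement. So with probability at least $9/10$, none of the entries from $Q$ is read.

In that event, (7) shows that $x(\xi)$ is covered only if it belongs to $C$. At most $|C|n/|\mathcal C|+k$ entries are therefore covered. Covering $n/2$ entries forces $|C|\ge|\mathcal C|/3$, and (5) completes the proof. $\square$

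**Remark 3.** Take $C$ to be everything the algorithm reads. Theorem 2 then bounds the number of reads of any method whose vertices lie in $\mathtt{conv}_R$ of its sample. This includes centroids and archetypes.

### 4.2 THE CANCELLATION LEMMA

When $f$ has small mean, $\phi_0(f)=(\mathbb Ef)^L$ is exponentially small. We will recover this value by extrapolating from $t_1,\dots,t_L$ to $t=0$. This requires $t\mapsto\phi_t(f)$ to be close to a polynomial of low degree for every $f$. The next inequality supplies this, with a radius independent of $m$ and $b$.

**Lemma 3.** *For $f:\Omega\to[0,1]$, let*
$$\Phi(\rho)=\sum_{t=0}^m\binom mt\rho^t(1-\rho)^{m-t}\phi_t(f).$$
*Then $|\Phi(\rho)|\le1$ for all complex $\rho$ with $|\rho|\le1/(8L)$.*

*Proof.* **(of Lemma 2)** Take the Lagrange weights $\sigma_i=\prod_{j\ne i}t_j/(t_j-t_i)$. They satisfy $\sum_i\sigma_i\,g(t_i)=g(0)$ for every polynomial $g$ of degree less than $L$. In particular, they sum to $1$. From $t_j-t_i=4(j-i)(j+i-1)$ we get
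$$|\sigma_i|=\frac{\prod_jt_j}{4^{L-1}(2i-1)\,(L-i)!\,(L+i-1)!}.$$
The product of the two factorials is nondecreasing in $i$, so $|\sigma_i|\le\sigma_1/(2i-1)$. Wallis's product gives $\sigma_1=\prod_{j=2}^L(1-1/t_j)^{-1}\le4/\pi$. Hence $\sum_i\sigma_i^2\le2$ and $\sum_i|\sigma_i|\le\sqrt{2L}$.

Write $\Phi(\rho)=\sum_ja_j\rho^j$. Lemma 3 and Cauchy's estimate give $|a_j|\le(8L)^j$. Also $a_0=(\mathbb Ef)^L\le8^{-L}$. We have
$$\sum_t\binom mt\rho^t(1-\rho)^{m-t}\binom tj=\binom mj\rho^j,$$
and the Bernstein polynomials are linearly independent. Therefore
$$\phi_t(f)=\sum_{j=0}^ma_j\binom tj\Big/\binom mj. \tag{8}$$

Apply the weights $\sigma_i$ to (8). The term $j=0$ contributes $a_0$, and the terms $1\le j<L$ contribute $0$. For $j\geq L$, use $\binom{t_i}j/\binom mj\le(t_i/m)^j\le(128L)^{-j}$. This yields
$$\Big|\sum_i\sigma_i\phi_{t_i}(f)\Big|\le8^{-L}+\sqrt{2L}\sum_{j\ge L}16^{-j}\le2^{-L-2}+2^{-L-2}.\qquad\square$$

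*Proof.* **(of Lemma 3)** For uniform $z\in\Omega$, define the multilinear form
$$\mathcal B_m(f_1,\dots,f_L)=\sum_{I\subset[m]}\rho^{|I|}(1-\rho)^{m-|I|}\ \mathbb E\prod_{l=1}^L\mathbb E[f_l\mid z_I].$$
Then $\Phi(\rho)=\mathcal B_m(f,\dots,f)$. We write this form as a product of Hilbert space contractions and multiplication operators.

**One coordinate.** Here
$$\mathcal B_1(g_1,\dots,g_L)=(1-\rho)\prod_l\mathbb Eg_l+\rho\,\mathbb E\prod_lg_l .$$
Let $H$ be the complex space $L^2([b])$ with the uniform measure, and write $v^\circ=v-\mathbb Ev$. Define linear maps $\mathsf X:\mathbb C\oplus H\to H\oplus H$, $\mathsf M_g:H\oplus H\to H\oplus H$ and $\mathsf Y:H\oplus H\to\mathbb C\oplus H$ by
$$\mathsf X(\alpha,v)=(\alpha+\rho v^\circ,\ v),\qquad\mathsf M_g(y,v)=(gy,\ gv),\qquad\mathsf Y(y,v)=(\mathbb Ey,\ y^\circ+v-\rho v^\circ).$$
For $\beta\in\mathbb C$ and $G\in H$, put $S(\beta,G)=\big((1-\rho)\beta+\rho\,\mathbb EG,\ G-\beta\big)$. Substitution gives
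$$\mathsf X\,S(\beta,G)=\big((1-\rho)\beta+\rho G,\ G-\beta\big),\qquad\mathsf Y\mathsf M_g\mathsf X\,S(\beta,G)=S(\beta\,\mathbb Eg,\ gG).$$
Start from $S(1,1)=(1,0)$ and apply $\mathsf Y\mathsf M_{g_l}\mathsf X$ for $l=1,\dots,L$. The first component of the result is $\mathcal B_1(g_1,\dots,g_L)$.

**Choosing the norms.** Let $\omega_l=\frac1{2l}-|\rho|^2>0$. In step $l$, equip the input, intermediate and output spaces with the squared norms
$$|\alpha|^2+\frac{\|v\|^2}{2l},\qquad\|y\|^2+\omega_l\|v\|^2,\qquad|\alpha|^2+\frac{\|v\|^2}{2l+2}.$$
The output norm of one step is the input norm of the next. The map $\mathsf X$ is a contraction, because $\|\alpha+\rho v^\circ\|^2\le|\alpha|^2+|\rho|^2\|v\|^2$. For $\mathsf Y$, Cauchy–Schwarz gives
$$\|y^\circ+v-\rho v^\circ\|^2\le\Big(1+\frac{(1+|\rho|)^2}{\omega_l}\Big)\big(\|y^\circ\|^2+\omega_l\|v\|^2\big).$$
The first factor is at most $2l+2$ exactly when $2|\rho|+(2l+2)|\rho|^2\le\frac1{2l}$. This holds, since the left side is at most $\frac1{4L}+\frac1{16L}$. As $|\mathbb Ey|^2+\|y^\circ\|^2=\|y\|^2$, the map $\mathsf Y$ is also a contraction.

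**All coordinates.** The tensor powers $\mathsf X^{\otimes m}$ and $\mathsf Y^{\otimes m}$ are contractions. The space $(H\oplus H)^{\otimes m}$ is an orthogonal sum of $2^m$ weighted copies of $L^2(\Omega)$. Multiplying every copy by $f_l$ defines an operator $\mathsf M_{f_l}$ of norm at most $\|f_l\|_\infty$.

Start from the unit vector $(1,0)^{\otimes m}$, apply $\mathsf Y^{\otimes m}\mathsf M_{f_l}\mathsf X^{\otimes m}$ for $l=1,\dots,L$, and take the coefficient of $(1,0)^{\otimes m}$. If every $f_l$ is a product of functions of single coordinates, this number and $\mathcal B_m(f_1,\dots,f_L)$ factor into the same $m$ values of $\mathcal B_1$. By multilinearity they are equal for all $f_1,\dots,f_L$. Hence $|\mathcal B_m(f_1,\dots,f_L)|\le\prod_l\|f_l\|_\infty$. $\square$

## 5 WHEN THE VERTICES NEED NOT BE INPUT POINTS

We now make one change to sampled greedy selection. On finding an uncovered point, the algorithm stores the direction from the current hull to that point, stretched to length $2/r$. It does not need to know $k$.

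---

**Algorithm 2** GREEDY RESIDUAL DIRECTIONS

**Input:** Sample access to $P$, and the parameters $\delta,r,\epsilon$ and $\eta\in(0,1)$.

1. Let $C=\{0\}$.
2. Repeat:
   - (a) Draw $\lceil\frac1\epsilon\ln\frac{2|C|^2}\eta\rceil$ samples. If all are within distance $\delta+r$ of $\mathtt{conv}(C)$, return $C$.
   - (b) Otherwise, let $p$ be the farthest s ample, $p'$ its projection onto $\mathtt{conv}(C)$, and $u=(p-p')/\|p-p'\|$.
   - (c) Add $(2/r)\,u$ to $C$.

---

**Theorem 3.** *Let $P$ be $(k,\delta)$-generated. Algorithm 2 always returns at most $1+2k/r^2$ vertices, each of norm at most $2/r$. With probability at least $1-\eta$, at least $(1-\epsilon)n$ entries of $P$ are within distance $\delta+r$ of their convex hull.*

*Proof.* Let $u_i$ be the $i$-th direction, and let $h_i=\max_{c\in C}\langle u_i,c\rangle\ge0$ just before it is added. The sample $p$ that produced it satisfies $\langle u_i,p\rangle>h_i+\delta+r$. So some $q\in Q$ has $a_i:=\langle u_i,q\rangle>h_i+r$. Charge step $i$ to this $q$.

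Fix $q$ and consider only the steps charged to it. For $j<i$, the vertex $(2/r)u_j$ is already present at step $i$, so $\langle u_i,u_j\rangle\le rh_i/2\le a_ia_j/2$. Put $w=\sum_ia_iu_i$ and $V=\sum_ia_i^2=\langle w,q\rangle$. Then
$$V^2\le\|w\|^2\le V+V^2/2,$$
and so $V\le2$. Since every $a_i>r$, at most $2/r^2$ steps are charged to $q$.

If $|C|=t$ and more than $\epsilon n$ entries are uncovered, step (a) returns with probability at most $\eta/(2t^2)$. These probabilities sum to less than $\eta$. $\square$

**Time complexity.** Algorithm 2 draws $O\big(\frac k{r^2\epsilon}\log\frac {2k}{r\eta}\big)$ samples. Each requires one projection onto a polytope with $O(k/r^2)$ vertices.

**Remark 4.** The vertices of Algorithm 2 are linear combinations of its samples. By Remark 3, and since (7) did not use $\sum w_{\xi'}=1$, on the hard instance some of these combinations must have $\ell_1$ weight $\exp(\Omega(r^{-2/3}))$. Yet the vertices themselves have norm only $2/r$.

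## 6 CONCLUSION

Requiring the vertices to be input points costs a sublinear algorithm $k^{\tilde\Theta(1/r^2)}$ of them, and no inflation polynomial in $1/r$ removes this cost. Without the requirement, $O(k/r^2)$ vertices of norm at most $2/r$ suffice.

Three questions remain open. First, our bounds on the exponent differ by a factor of $\log 2R$. Second, Theorem 2 needs $k$ to be very large in terms of $r$ and $R$, and a smaller construction would be welcome. Third, we do not know whether Theorem 3 can be matched in polynomial time with all vertices in the unit ball.

## References

Aditya Bhaskara and Wai Ming Tai. Approximate guarantees for dictionary learning. In *COLT*, 2019.

Chiranjib Bhattacharyya and Ravindran Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. In *SODA*, 2020.

Avrim Blum, Sariel Har-Peled, and Benjamin Raichel. Sparse approximation via generating point sets. *ACM Transactions on Algorithms*, 15(3):32, 2019.

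Qi Chen, Kai Liu, Ruilong Yao, and Hu Ding. Sublinear time algorithms for greedy selection in high dimensions. In *UAI*, 2022.

Erik Christensen and Allan M. Sinclair. Representations of completely bounded multilinear operators. *Journal of Functional Analysis*, 72, 1987.

Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Adele Cutler and Leo Breiman. Archetypal analysis. *Technometrics*, 36(4), 1994.

Ehsan Elhamifar and René Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11), 2013.

Venkatesan Guruswami and Ali Kemal Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Martin Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. *Numerische Mathematik*, 60, 1991.

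Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

Fred B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*, 32, 1979.
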